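# Sampling Uniform Subtrees of Any Size in Graphs of Large Minimum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an independent Metropolis-Hastings algorithm, and an exact version of it, for the uniform distribution on the $k$-vertex subtrees of a connected graph. If the graph has $n$ vertices, minimum degree $\delta$ and maximum degree $\Delta$, an exact sample is obtained in expected time $\Delta^{O(n/\delta)}n^{O(1)}$, for every $k$. This is polynomial on all graphs of linear minimum degree, whatever their bottlenecks. On $r$-regular graphs the time is $r^{O(\min(k/\sqrt r,\,n/r))}n^{O(1)}$. The number of subtrees is given, up to the same factors, by a concave maximization problem.

The degree condition is essentially necessary. On regular graphs of degree $\Theta(n^a)$, with $0<a<1$ fixed, sampling is NP-hard. Under the randomized Exponential Time Hypothesis, our exponent on these graphs is optimal for the worst $k$, up to logarithmic factors.

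*Keywords*: graph sampling, subtrees, Metropolis-Hastings, exact sampling, approximate counting.

## 1. Definitions

Throughout, $G=(V,E)$ is a simple connected undirected graph with $n\ge3$ vertices, adjacency matrix $A$, minimum degree $\delta$ and maximum degree $\Delta\ge2$. For $S\subseteq V$, let $d_S(v)$ be the number of neighbours of $v$ in $S$.

A subtree is a subgraph, not necessarily induced, which is a tree. We write $\Omega_k$ for the set of subtrees with $k$ vertices, $t_k=|\Omega_k|$, and $\pi$ for the uniform distribution on $\Omega_k$. We assume $2\le k\le n-1$. The case $k=1$ is trivial, and $k=n$ is solved by the matrix-tree theorem and the algorithm of Wilson (1996).

For $x\in[0,1]^V$ define

$$F(x)=\sum_{v}x_v\log\frac{(Ax)_v}{x_v}-\sum_v(1-x_v)\log(1-x_v),\qquad \Phi=\max\Big\{F(x):\sum_vx_v=k\Big\}.$$

A term whose leading factor vanishes is $0$, and otherwise $\log 0=-\infty$. Every term of $F$ is concave and upper semicontinuous, and the second sum makes $F$ strongly concave with modulus $1$. The maximizer therefore exists and is unique.

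## 2. Literature review

Eid, Mamitsuka, and Wicker (2019) proposed two Markov chains with target $\pi$. For their independent sampler they obtain a convergence time of order $nr^{k^2/2}$ on random $r$-regular graphs, where $k$ counts edges. The bound for their leaf-moving chain contains the square of the number of subtrees through a vertex, and in their simulations this chain does not cross the bottleneck of a barbell graph. Fredes and Marckert (2023) ask whether $\pi$ can be sampled efficiently in a general graph. They describe several ergodic chains, and list easy cases such as complete graphs and cycles.

Counting subtrees exactly is #P-complete (Jerrum 1994). The general approximation methods take time exponential in $k$. They include colour coding (Alon, Dao, Hajirasouliha, Hormozdiari, and Sahinalp 2008) and recent algebraic algorithms (Panolan, Saurabh, Zehavi, and Xue 2026). For the related problem of connected induced subgraphs, Read-McFarland and Štefankovič (2020) prove hardness, and Blanca, Cannon, and Perkins (2022) give a percolation sampler for subcritical weights.

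Large degrees are known to help when the tree is spanning or nearly so. Alon (1990) and Kostochka (1995) compare the number of spanning trees with the product of the degrees. Wagner and Wang (2026) study subtrees of unrestricted size in dense graphs and show that the number of missing vertices is asymptotically Poisson. These results do not reach sizes such as $k=\sqrt n$ or $k=n/2$.

Several of our ingredients have precedents. The convergence of independent samplers is due to Liu (1996). Huber (2006) turned an upper bound on the permanent into an exact sampler for dense regular bipartite graphs. Our proposal resembles the threshold construction of epidemics (Sellke 1983). Our lower bound uses a maximum-entropy distribution, as in Anari, Oveis Gharan, and Vinzant (2018), and then joins components at small cost, as in Kostochka (1995) and Dyer, Frieze, and Jerrum (1998).

Our contribution is a proposal that gives *every* subtree probability at least $e^{-\Phi}/n$, together with a proof that $t_k$ is within a factor $\Delta^{O(n/\delta)}n^{O(1)}$ of $e^\Phi$ (Theorems 1 and 2). To our knowledge, this gives the first polynomial-time sampler for all $k$ on all graphs of linear minimum degree. Theorem 3 improves the bound for small $k$ on regular graphs, and Theorem 4 gives the hardness results.

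## 3. Sampling method

Suppose that a procedure returns each $T\in\Omega_k$ with a computable probability $q(T)>0$, and otherwise fails. From the state $T$, the independent Metropolis-Hastings chain runs the procedure once. If it returns $T'$, the chain moves to $T'$ with probability $\min(1,q(T)/q(T'))$. In all other cases it stays at $T$.

The kernel $P$ is symmetric and all its entries are at least $\min q$. Hence, for every starting state $T$,

$$\|P^m(T,\cdot)-\pi\|_{TV}\le(1-t_k\min q)^m. \tag{1}$$

We first describe the proposal, then bound $\min q$, and finally bound $t_k$.

### 3.1. The proposal: a race at each vertex

The proposal has one parameter $b_v>0$ per vertex.

**Algorithm 1** Propose a subtree

1. Choose a root $o$ uniformly in $V$.
2. Independently for each $v\ne o$, give weight $b_v$ to each neighbour of $v$ and weight $1$ to a symbol $\dagger$. Draw these items without replacement, with probabilities proportional to the weights, until $\dagger$ appears. Let $L_v$ be the ordered list of the neighbours drawn.
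3. Start from $S=\{o\}$. While some $v\notin S$ has a member of $S$ in $L_v$, add $v$ to $S$.
4. Once $S$ is final, let the parent of each $v\in S\setminus\{o\}$ be the first member of $S$ in $L_v$.
5. If $|S|=k$ and the parent relation has no cycle, return the resulting tree. Otherwise fail.

Parents are assigned only after the growth has stopped. This is what makes the law of the output explicit.

**Lemma 1.** *If $T\in\Omega_k$ has vertex set $S$, then*

$$q(T)=\frac{W(S)}n\sum_{o\in S}\Big(d_S(o)+\frac1{b_o}\Big)\ge\frac{2W(S)}n,\qquad W(S)=\frac{\prod_{v\in S}b_v}{\prod_{v\in V}(1+b_vd_S(v))}.$$

*Proof.* The drawing in step 2 orders the items as independent exponential clocks would, with the weights as rates. Call *winner at $v$* the first item among $\dagger$ and the neighbours of $v$ in $S$. It is $\dagger$ with probability $1/(1+b_vd_S(v))$, and a given neighbour in $S$ with probability $b_v/(1+b_vd_S(v))$.

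Fix a root $o\in S$. If the algorithm returns $T$, then the winner at each $v\in S\setminus\{o\}$ is its parent in $T$, and the winner at each $v\notin S$ is $\dagger$.

Conversely, suppose that these are the winners. Step 3 can never add a first vertex outside $S$. It adds every vertex of $S$, by induction on the depth in $T$. Step 4 then produces $T$.

By independence this event has probability $W(S)(1+b_od_S(o))/b_o$. Averaging over $o$ gives the formula, and $\sum_{o\in S}d_S(o)\ge2$ gives the inequality. □

### 3.2. Choice of the parameters

From now on $x$ is the maximizer in the definition of $\Phi$. Put

$$y=Ax,\qquad z_v=\frac{x_v}{y_v},\qquad h=Az,\qquad \sigma=\sum_vz_v,\qquad b_v=\frac{z_v}{1-x_v}.$$

**Lemma 2.** *All coordinates of $x$ lie in $(0,1)$, so these quantities are well defined. There is $\lambda>0$ such that $b_v=\lambda e^{h_v}$ for all $v$. Moreover,*

$$\Phi=-k\log\lambda-k-\sum_v\log(1-x_v), \tag{2}$$

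$$\sigma\le en\lambda,\qquad \sum_vh_v\le2n,\qquad \sigma\le 2n/\delta. \tag{3}$$

*Proof.* Move $x$ a fraction $\varepsilon$ of the way towards the constant vector $k/n$. Each term of $F$ is concave and finite at both ends of this segment, so it loses at most $O(\varepsilon)$. If $x_v=1$, or if $x_v=0<y_v$, one term gains an amount of order $\varepsilon\log(1/\varepsilon)$, contradicting maximality. Since $G$ is connected, the second situation occurs at some vertex whenever $x$ has a zero coordinate. Thus $x$ is interior.

We have $\partial_vF=-\log z_v+h_v+\log(1-x_v)$. This is a constant $-\log\lambda$ at the maximizer, so $b_v=\lambda e^{h_v}$. Also

$$\sum_vx_vh_v=\sum_uz_uy_u=k. \tag{4}$$

Substituting $\log z_v=\log\lambda+h_v+\log(1-x_v)$ into $F$ and using (4) gives (2).

Next, $1\le\frac12(y_u/y_v+y_v/y_u)$ and the symmetry of $A$ give

$$\sum_vz_vh_v\le\sum_{u,v}A_{uv}z_uz_v\frac{y_u}{y_v}=\sum_v\frac{z_v}{y_v}\sum_uA_{uv}x_u=\sigma.$$

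Since $h_v\ge\log(z_v/\lambda)$, Jensen's inequality shows that the left side is at least $\sigma\log(\sigma/(n\lambda))$. Hence $\sigma\le en\lambda$. Using $h_v\le e^{h_v-1}$,

$$\sum_v(1-x_v)h_v\le\frac{\sigma}{e\lambda}\le n.$$

Adding (4) gives $\sum_vh_v\le2n$. Finally, $\sum_vh_v=\sum_ud_V(u)z_u\ge\delta\sigma$. □

**Lemma 3.** *With these parameters, $W(S)\ge e^{-\Phi}$ for every set $S$ of $k$ vertices.*

*Proof.* We have $1+b_vy_v=1/(1-x_v)$. The tangent at $y_v$ to the concave function $t\mapsto\log(1+b_vt)$ therefore gives

$$\log(1+b_vd_S(v))\le-\log(1-x_v)+z_v(d_S(v)-y_v).$$

Sum over $v\in V$. We have $\sum_vz_vy_v=k$ and

$$\sum_vz_vd_S(v)=\sum_{u\in S}h_u=\sum_{u\in S}\log b_u-k\log\lambda.$$

By (2), the resulting inequality is $-\log W(S)\le\Phi$. □

### 3.3. Convergence speed

It remains to show that $t_k$ is not much smaller than $e^\Phi$. We pass from $x$ to vertex sets, from vertex sets to forests, and from forests to trees. Write

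$$s(S)=\sum_{v\in S}\frac1{d_S(v)+2}.$$

**Lemma 4.** *There is a random set $S$ of exactly $k$ vertices, with entropy $\mathcal H$, such that*

$$\mathcal H+\mathbb E\sum_{v\in S}\log(d_S(v)+2)\ge\Phi-\log(n+1)\qquad\text{and}\qquad\mathbb E\,s(S)\le\frac{2n}\delta.$$

*Proof.* Since $x$ is interior, there are weights $w_v>0$ such that the distribution on $k$-sets proportional to $\prod_{v\in S}w_v$ has marginals $x$ (Chen, Dempster, and Liu 1994). We use two standard properties of such distributions, which are strongly Rayleigh (Borcea, Brändén, and Liggett 2009):

- distinct elements are negatively correlated;
- the number of elements in a fixed set has the law of a sum of independent Bernoulli variables, also after conditioning on the presence of an element.

The elementary symmetric polynomials $e_j(w)$ form a log-concave sequence in $j$. Multiplying $w$ by a constant, we may assume that $e_k(w)$ is the largest of them. Then $e_k(w)\ge\prod_v(1+w_v)/(n+1)$. Minimizing $\log(1+w_v)-x_v\log w_v$ over $w_v$ now gives

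$$\mathcal H=\log e_k(w)-\sum_vx_v\log w_v\ge-\sum_v\big(x_v\log x_v+(1-x_v)\log(1-x_v)\big)-\log(n+1). \tag{5}$$

Fix $v$. The differences $x_u-\mathbb P(u\in S\mid v\in S)$, for $u\ne v$, are nonnegative and sum to $1-x_v$. Hence, given $v\in S$, the variable $Y=d_S(v)+1$ is a sum of independent Bernoulli variables with mean at least $y_v$. Therefore

$$\mathbb E\Big[\frac1{d_S(v)+2}\,\Big|\,v\in S\Big]=\int_0^1\mathbb E[t^Y\mid v\in S]\,dt\le\int_0^1e^{-y_v(1-t)}dt\le\frac1{y_v}.$$

Multiplying by $x_v$ and summing gives $\mathbb E\,s(S)\le\sigma\le2n/\delta$. Jensen's inequality also gives $\mathbb E[\log(d_S(v)+2)\mid v\in S]\ge\log y_v$. Together with (5), this proves the first assertion. □

Let $\mathcal L_S$ be the Laplacian of the subgraph induced by $S$, and let $\eta=\Delta^{-9}$.

**Lemma 5.** *For every nonempty $S$,*

$$\log\det(\mathcal L_S+\eta I)\ge\sum_{v\in S}\log(d_S(v)+2)-27\,s(S)\log\Delta.$$

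*Proof.* Let $D$ be the diagonal matrix with entries $D_v=d_S(v)+2$, for $v\in S$, and let $A_S$ be the restriction of $A$ to $S$. Then

$$\mathcal L_S+\eta I=D^{1/2}(I-Q)D^{1/2},\qquad Q=D^{-1/2}\big(A_S+(2-\eta)I\big)D^{-1/2}.$$

We have $\operatorname{tr}Q\le2s(S)$. Using $2/(D_uD_v)\le D_u^{-2}+D_v^{-2}$,

$$\operatorname{tr}Q^2\le\sum_{v\in S}\frac{d_S(v)+4}{D_v^2}\le2s(S).$$

Since $\mathcal L_S$ is positive semidefinite, every eigenvalue $t$ of $Q$ satisfies $1-t\ge\eta/(\Delta+2)\ge\Delta^{-11}$. For such $t\ge0$,

$$-\log(1-t)-t=t^2\sum_{i\ge0}\frac{t^i}{i+2}\le t^2\Big(\frac12+\log\frac1{1-t}\Big)\le12t^2\log\Delta.$$

For $t<0$ the left side is at most $t^2/2$, so the final bound still holds. Summing over the eigenvalues gives $\log\det(I-Q)\ge-(2+24\log\Delta)s(S)$. The lemma follows because $2\le3\log\Delta$. □

**Lemma 6.** $\displaystyle\sum_{|S|=k}\det(\mathcal L_S+\eta I)\le\Delta^{14n/\delta}\,t_k$.

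*Proof.* By the matrix-forest theorem (Chebotarev and Shamis 1997), the left side equals $\sum_{c\ge1}f_c\eta^c$. Here $f_c$ counts the forests in $G$ with $k$ vertices, $c$ components, and one root in each component.

Starting from any vertex, repeatedly choose a vertex at distance exactly $3$ from the set already chosen, and join it to that set by a path of length $3$. The chosen vertices have disjoint closed neighbourhoods, so there are at most $n/\delta$ of them. We obtain a connected subgraph $B$ with at most $\beta=3n/\delta$ vertices and at most $\beta$ edges. Every vertex of $G$ is within distance $2$ of $B$.

Given a forest counted by $f_c$, join each root to $B$ by a path of length at most $2$. Extend the forest to a spanning tree of the union. This adds at most $\beta+2c$ edges and at most $\beta+c$ vertices. Then delete leaves until a tree $T\in\Omega_k$ remains.

The rooted forest is determined by $T$, the symmetric difference of the two edge sets, and the roots. The last two form a subset of $E\cup V$ with at most $2\beta+4c$ elements.

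A set of size $N$ has at most $\theta^{-j}(1+\theta)^N$ subsets with at most $j$ elements, for any $\theta\in(0,1]$. Taking $N=|E|+n\le n\Delta$ and $\theta=\Delta^{-2}$, we obtain $f_c\le t_k\Delta^{4\beta+8c}e^{n/\Delta}$. Thus

$$\sum_cf_c\eta^c\le t_k\,\Delta^{12n/\delta}e^{n/\delta}\sum_{c\ge1}\Delta^{-c}\le t_k\,\Delta^{14n/\delta}.\qquad\square$$

**Theorem 1.** *For every connected graph and $2\le k\le n-1$,*

$$\frac{e^\Phi}{(n+1)\,\Delta^{68n/\delta}}\le t_k\le ne^\Phi.$$

*Proof.* The upper bound follows from Lemmas 1 and 3, because $\sum_Tq(T)\le1$. For the lower bound, apply Jensen's inequality to the random set of Lemma 4, and then use Lemma 5:

$$\log\sum_{|S|=k}\det(\mathcal L_S+\eta I)\ge\mathcal H+\mathbb E\log\det(\mathcal L_S+\eta I)\ge\Phi-\log(n+1)-\frac{54n}\delta\log\Delta.$$

Lemma 6 completes the proof. □

**Theorem 2.** *Let $G$ be connected, let $2\le k\le n-1$, and put*

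$$\alpha=\frac{t_ke^{-\Phi}}n\ge\frac{\Delta^{-68n/\delta}}{n(n+1)}.$$

*Rational parameters for Algorithm 1 can be computed in deterministic polynomial time so that the following hold.*

1. *The Metropolis-Hastings chain satisfies $\|P^m(T,\cdot)-\pi\|_{TV}\le(1-\alpha)^m$ for every starting state $T$.*
2. *An exactly uniform element of $\Omega_k$ can be generated in expected time $n^{O(1)}/\alpha$.*
3. *For $0<\varepsilon\le1$, the number $t_k$ can be estimated with relative error at most $\varepsilon$, with probability at least $3/4$, in expected time $n^{O(1)}/(\alpha\varepsilon^2)$.*

*Proof.* The bound on $\alpha$ is Theorem 1. To compute the parameters, we first check that $x$ is not too close to the boundary.

Since $y_v\le k$, we have $\sigma\ge1$, and (3) gives $\lambda\ge1/(en)$. Also $\lambda(n-k)\le\sigma\le2n$ and $0\le h_v\le2n$. Hence $1/(en)\le b_v\le2ne^{2n}$.

The identity $x_v=b_vy_v/(1+b_vy_v)$ now gives $1-x_v\ge e^{-2n}/(3n^2)$. It also gives $x_v\ge x_u/(4n)$ for adjacent $u,v$, so $x_v\ge(4n)^{-n}$ by connectivity.

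On the box defined by these bounds, the gradient of $F$ has size $2^{n^{O(1)}}$. The ellipsoid method therefore maximizes $F$ to within $2^{-j}$ in time polynomial in $n$ and $j$ (Grötschel, Lovász, and Schrijver 1988). Strong concavity turns this into an approximation of $x$. In polynomial time we thus obtain rationals $b'_v$ and $q_0$ with

$$|\log b'_v-\log b_v|\le\frac1{4n},\qquad\frac{e^{-\Phi}}{2n}\le q_0\le\frac{e^{-\Phi}}n.$$

Run Algorithm 1 with $b'$. The derivative of $\log W(S)$ with respect to each $\log b_v$ lies in $[-1,1]$. Lemmas 1 and 3 therefore give

$$q(T)\ge2e^{-1/4}e^{-\Phi}/n\ge e^{-\Phi}/n\qquad\text{for all }T\in\Omega_k.$$

Assertion 1 follows from (1).

For assertion 2, repeat Algorithm 1 and accept a returned tree $T$ with probability $q_0/q(T)$, a rational number given by Lemma 1. In each round, every tree is accepted with probability exactly $q_0$. The first accepted tree is uniform, and a round succeeds with probability $t_kq_0\ge\alpha/2$.

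For assertion 3, let $R$ be the number of rounds needed for $J=\lceil16/\varepsilon^2\rceil$ successes. Its mean is $J/(t_kq_0)$, and its variance is at most $(\mathbb ER)^2/J$. By Chebyshev's inequality, $J/(q_0R)$ is the required estimate. □

## 4. Evaluation on three families of graphs

### 4.1. Sampling from dense graphs

**Corollary 1.** *Fix $c>0$. On connected graphs with $\delta\ge cn$, and for every $k$, a uniform $k$-vertex subtree can be sampled exactly in expected time $n^{O(1/c)}$. There is also a fully polynomial randomized approximation scheme for $t_k$.*

*Proof.* In Theorem 2 we have $1/\alpha\le n(n+1)n^{68/c}$. □

No expansion is assumed, so the corollary covers two cliques of linear size joined by a single edge. With high probability it also covers the Erdős-Rényi graph with fixed edge probability.

### 4.2. Sampling from $r$-regular graphs

On an $r$-regular graph, the constant vector $x_v=k/n$ satisfies the first-order condition and is therefore the maximizer. No optimization is needed:

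$$b_v=\frac n{r(n-k)},\qquad e^\Phi=r^k\Big(1-\frac kn\Big)^{-(n-k)}\le(er)^k.$$

For small trees, the same algorithm satisfies a better bound.

**Theorem 3.** *If $G$ is connected and $r$-regular, then the quantity $\alpha$ of Theorem 2 satisfies*

$$\alpha\ge n^{-24}\,r^{-92\min(k/\sqrt r,\;n/r)}.$$

*Proof.* For $k>n/\sqrt r$ this follows from Theorem 1. Assume $k\le n/\sqrt r$ and put $p=\lceil4k/\sqrt r\rceil$. It suffices to prove

$$t_k\ge(er)^kr^{-23p}. \tag{6}$$

Since $(er)^7\le r^{18}$, this is trivial if $k<7p$. Otherwise let $s=\lfloor k/p\rfloor-5$, so that $s\ge2$ and $s+5\le\sqrt r/4$. We build many trees, each from $p$ pieces of $s$ vertices.

A *trial at $v$* consists of a uniform labelled tree on $\{1,\dots,s\}$ and a uniform homomorphism from it to $G$ that sends $1$ to $v$. Given $S\subseteq V$, call $v$ *crowded* if the image of a trial at $v$ meets $S$ with probability greater than $1/2$. When $v$ is uniform in $V$, so is the image of each label, by regularity. Hence there are at most $2s|S|$ crowded vertices.

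In the first round, choose any $s$-vertex subtree containing a fixed vertex. In each of the next $p-1$ rounds, let $S$ be the vertex set of the current tree. By a fixed rule, choose an uncrowded vertex $v$ closest to $S$ and a shortest path from $S$ to $v$. Add this path. Then add any $s$-vertex subtree that contains $v$ and avoids both $S$ and the rest of the path.

*The tree never exceeds $k$ vertices.* Suppose that $|S|\le k$ at the start of a round. There are at most $2sk<n$ crowded vertices, so $v$ exists.

On a path of length $\ell$, mark the vertices in positions $3,6,9,\dots$ up to position $\ell-2$. Their closed neighbourhoods are crowded when the path is chosen, and remain so as $S$ grows. Marked vertices, whether on the same path or on different paths, are at distance at least $3$ from each other. Their number up to and including this round is therefore at most $2sk/r\le p/8$.

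A path with $j$ marks has length at most $3j+4$, so the paths have total length at most $5p$. After the round, the tree has at most $ps+5p\le k$ vertices.

*Each round offers many choices.* Reveal a trial at $v$ one label at a time, parents first. A new image repeats an earlier one with probability at most $s/r$. It lies on the path with probability at most $3/r$, since a vertex has at most three neighbours on a shortest path. The trial is thus injective and admissible with probability at least $1/2-s(s+3)/r\ge1/4$.

Each admissible subtree arises from $(s-1)!$ trials. The number of choices is therefore at least

$$\frac{s^{s-2}r^{s-1}}{4(s-1)!}\ge\frac{(er)^{s-1}}{4s^{3/2}}\ge\frac{(er)^{s-1}}r.$$

Finally, extend the tree to exactly $k$ vertices by a fixed rule. The pieces contain $p(s-1)\ge k-7p$ of its edges. The tree and the set of its other edges determine the pieces, and replaying the construction determines their order. There are at most $(ek/(7p))^{7p}\le r^{4p}$ possibilities for that set. Hence

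$$t_k\ge(er)^{k-7p}\,r^{-p}\,r^{-4p},$$

which implies (6). □

### 4.3. Sampling from graphs with many bottlenecks

A graph of degree $r$ can contain about $n/r$ weakly connected near-cliques. We show that such graphs force the exponent of Theorem 2. The randomized Exponential Time Hypothesis (ETH) states that no bounded-error algorithm decides 3SAT with $L$ clauses in time $2^{o(L)}$.

**Theorem 4.** *Fix $0<a<1$. On connected regular graphs of degree $r=\Theta(n^a)$, consider the tasks of sampling within total variation distance $1/2$ of $\pi$, and of estimating $t_k$ within a factor $2$ with probability $3/4$.*

1. *Neither task has a polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*
2. *Under randomized ETH, there is a constant $C$ such that neither can be done in time $\exp(n^{1-a}/(\log n)^C)$.*

*Both assertions hold for a family of instances with $k=\Theta(n)$, and for a family with $k=\Theta(n\sqrt{(\log n)/r})$.*

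On these graphs our running time is $\exp(O(n^{1-a}\log n))$. In the second family $k/\sqrt r=\Theta(n^{1-a}\sqrt{\log n})$. Under randomized ETH, therefore, neither term of the minimum in Theorem 3 can be improved in general by more than logarithmic factors.

*Proof.* We use the following consequence of Dinur (2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $D$ and $\varepsilon>0$ such that a formula with $L$ clauses can be turned, in polynomial time, into an integer $\tau$ and a graph $H$ with degree at most $D$ and $m\le L(\log L)^{O(1)}$ vertices. The minimum size $\tau(H)$ of a vertex cover is at most $\tau$ if the formula is satisfiable, and at least $\tau+\varepsilon m$ otherwise. We may assume that $m$ is large.

*Construction.* Put $M=m+2|E(H)|$. Choose an even $r=\Theta(M^{a/(1-a)})$ and let $N=r+2$. The graph $G$ has $M$ blocks of $N$ vertices, each with two *special* vertices.

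- Each vertex $u$ of $H$ has a block with special vertices $p_u$ and $q_u$. The vertices $q_u$ are joined in a cycle.
- Each edge $uv$ of $H$ has two blocks. In each of them, one special vertex is joined to $p_u$ and the other to $p_v$.

Call these edges *external*. Inside each block start from the complete graph. At a special vertex with $e$ external edges, delete a star with $e+1$ edges, choosing the two stars vertex-disjoint. An even number of vertices lie outside these stars, and we delete a perfect matching on them. The resulting graph is connected and $r$-regular, with $n=MN$.

Let $K$ be a large constant. Choose any integer $j$ with $K\sqrt{N\log N}\le j\le N/K$, and put $k=Mj$ and $\rho=j/N$. The two ends of this range give the two families in the statement. The implicit constants below depend only on $D$.

*Trees give vertex covers.* Call a set $X$ of special vertices *linking* if the external edges with both ends in $X$ connect all the blocks. In that case $U=\{u:p_u\in X\}$ is a vertex cover of $H$.

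Suppose that $t$ edge blocks have both of their external edges within $X$. The edge blocks then contain at least $M-m+t$ elements of $X$. These $t$ blocks join the vertex blocks into at least $m-t$ groups. Unless there is only one group, each group contains some $q_u\in X$. Consequently

$$|X|\ge M-1+|U|. \tag{7}$$

Conversely, a minimum cover gives a linking set $X^*$ of size $M+\tau(H)$. It consists of all the $q_u$, the $p_u$ of the cover, and one special vertex in each edge block.

Define the *cost* of a subtree as its number of special vertices plus twice the number of blocks that it misses. Attaching the missed blocks one at a time gives a linking set whose size is at most the cost.

*Weight of a block.* Put

$$\mu=\frac1{e(N-j)},\qquad g(i)=\frac{N(N-1)\cdots(N-i+1)}{(N-j)^i},\qquad Z=g(j)j^{-5/2}\sqrt N.$$

Stirling's formula gives $\binom Ni i^{i-2}\mu^i=\Theta(g(i)i^{-5/2})$ for $1\le i\le N$. From $g(i+1)/g(i)=(N-i)/(N-j)$ we obtain

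$$g(i)\le2g(j)e^{-(i-j)^2/(4N)}\ \text{ for all }i,\qquad g(i)=\Theta(g(j))\ \text{ for }|i-j|\le\sqrt N.$$

A block has $\binom{N-2}{i-c}$ subsets of size $i$ whose special vertices form a prescribed set of size $c\in\{0,1,2\}$. This number is at most $\binom Ni(i/N)^c$, and it is of order $\binom Ni\rho^c$ when $|i-j|\le\sqrt N$. For large $K$ we have $g(i)\le N^{-5}g(j)$ whenever $i<j/2$. It follows that

$$\sum_{i\ge1}\binom{N-2}{i-c}i^{i-2}\mu^i=O(Z\rho^c),\qquad 1=g(0)\le Z\rho^2. \tag{8}$$

Each term of the sum with $|i-j|\le\sqrt N$ is of order $Z\rho^c/\sqrt N$.

*Upper bound.* There are $e^{O(M)}$ choices for the special vertices, external edges and missed blocks of a subtree. In a block where it has $i\ge1$ vertices, the subtree restricts either to a tree or to two trees separating the special vertices. By Cayley's formula there are at most $2i^{i-2}$ such forests. Weight each vertex by $\mu$, drop the constraint on the total size, and apply (8). This gives

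$$\#\{T\in\Omega_k:\operatorname{cost}(T)\ge c\}\le e^{O(M)}\mu^{-k}Z^M\rho^c. \tag{9}$$

*Lower bound.* We count subtrees whose special vertices are exactly $X^*$. Fix external edges within $X^*$ that form a spanning tree on the blocks.

Choose block sizes within $w=\lfloor\sqrt N\rfloor$ of $j$, with sum $k$. Since $k$ is the most frequent sum, there are at least $(2w+1)^M/(2wM+1)\ge e^{-O(M)}N^{M/2}$ choices.

Any $i$ vertices of a block induce the complement of a graph $\Gamma$ of bounded degree. By the matrix-tree theorem, they carry $i^{i-2}\prod_l(1-\gamma_l/i)$ spanning trees, where the $\gamma_l=O(1)$ are the Laplacian eigenvalues of $\Gamma$. For our large values of $i$, this is $\Omega(i^{i-2})$. Therefore

$$t_k\ge e^{-O(M)}\mu^{-k}Z^M\rho^{M+\tau(H)}. \tag{10}$$

*End of the reduction.* By (9) and (10), a uniform subtree has cost at least $M+\tau(H)+\varepsilon m/2$ with probability at most $e^{O(m)}K^{-\varepsilon m/2}$. This is less than $1/8$ for large $K$.

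By (7), an approximate sampler thus yields a vertex cover of size less than $\tau(H)+\varepsilon m$ with probability at least $3/8$. This decides satisfiability with one-sided error.

For counting, (7), (9) and (10) give

$$\Big|\frac{\log(t_k\mu^kZ^{-M})}{\log\rho}-M-\tau(H)\Big|\le1+\frac{O(m)}{\log K}.$$

For large $K$, an estimate of $t_k$ within a factor $2$ therefore also decides satisfiability.

Finally, $n$ is polynomial in $m$, and $n^{1-a}=\Theta(m)\le L(\log L)^{O(1)}$. Both assertions follow. □

## 5. Conclusion

One independent sampler generates uniform subtrees of every size in expected time $\Delta^{O(n/\delta)}n^{O(1)}$. This is polynomial when the minimum degree is linear, whereas the problem is NP-hard at degree $\Theta(n^a)$ for every fixed $0<a<1$. On $r$-regular graphs, the dependence on $k$ is at most $r^{O(k/\sqrt r)}$. Theorem 1 also gives a deterministic polynomial-time estimate of $\log t_k$ with additive error $O((n/\delta)\log\Delta+\log n)$.

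We have not optimized the constants, and for bounded degrees our bounds remain exponential in $k$. Our results leave open whether all sizes can be sampled in polynomial time on sparse expanders, and whether the leaf-moving chain mixes rapidly on dense graphs.
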